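\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ue}{\mathbf{e}}
\newcommand{\err}{O(r^{1/4})}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Exact Value and Stationary $\varepsilon$-Equilibria of
Entropy-Regularized Linear-Quadratic Stackelberg Differential Games
with Regime Switching}
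\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Stackelberg differential game the leader commits to a policy and the
follower optimizes against it. We study the entropy-regularized
linear-quadratic game with regime switching of Hu, Li, Xu and Xu, in which the
leader's policy depends only on the current state and regime. Their main theorem
assumes that two coupled Hamilton-Jacobi-Bellman-Isaacs (HJBI) equations have a
solution, and asserts that this solution gives the leader's optimal commitment.
We show that the assertion fails, and we determine the true value without any
HJBI solvability assumption. Let $n$ be the state dimension and $p$ the action
dimension. For generic stabilizable systems with $n\ge 6p+2$, and a leader who
discounts no faster than the follower, the value equals the team value and is
given by one algebraic Riccati system. It is never attained. However, for every
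$\varepsilon>0$ a single smooth, stationary, memoryless Gaussian policy is
$\varepsilon$-optimal from all initial states against the follower's exact and
unique best response. The policy uses the leader's exploration variance as a
rapidly oscillating incentive.
\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
Stackelberg differential games (SDGs) describe a leader who announces a policy
and a follower who then reacts to it. Two solution concepts are in use. In a
\emph{feedback} equilibrium the leader moves first only within each instant, and
dynamic programming gives coupled Hamilton-Jacobi-Bellman-Isaacs (HJBI)
equations \cite{BCS14}. In a \emph{global} equilibrium the leader commits to a
whole policy, and the follower solves the control problem that this policy
creates. The global problem is much harder, because a commitment that is optimal
at the start need not remain optimal later \cite{SC73}.

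Entropy-regularized reinforcement learning (ERRL) replaces actions by
probability densities and rewards their entropy \cite{WZZ20}. Hu, Li, Xu and Xu
\cite{HLXX} applied it to linear-quadratic SDGs (LQ-SDGs) with regime switching
and controlled diffusion. They pose the global problem in a demanding form: the
leader's policy depends only on the current state and regime, and it must be
optimal from every initial state. Their main result \cite[Theorem 3]{HLXX}
assumes that the coupled HJBI equations have a solution and that a certain matrix
$\Lambda_3$ is invertible. It concludes that the associated Gaussian pair solves
the global problem.

The argument in \cite{HLXX} keeps the follower's value function fixed when the
leader deviates. This is appropriate for a feedback equilibrium. In the global
problem the follower re-optimizes, and that function changes. The present paper
shows that the leader can exploit this change, and computes by how much.

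\subsection{Main contributions of this paper}
For feedback equilibria, L\"u, Ma and Wang \cite{LMW26} recently proved
finite-horizon solvability in scalar cases and in a fully actuated matrix case.
Mart\'in-Herr\'an and Rubio \cite{MR21} found a class of regulation games in
which the two concepts coincide. For global equilibria, Bensoussan, Chen and
Sethi \cite{BCS15} derived necessary conditions. Hern\'andez et al.
\cite{HHHP24} reduced the game with path-dependent strategies to a stochastic
target problem.

The leader can never do better than the \emph{team value}, which is the optimal
cost when the leader chooses both controls. The usual ways of reaching it give
the leader more than the current state. They use the initial state or the past
trajectory in deterministic games \cite{BO80}, the follower's action
\cite{MXSD17}, or the paths of both the state and the noise
\cite[Section 2]{HHHP24}. We know of no earlier result that determines the global
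value of a generic stochastic LQ game under stationary memoryless policies.

The closest work is \cite{HLXX}, whose model and problem we keep. Our results are
the following.
\begin{itemize}
\item We compute the leader's value at every initial state
(Theorem~\ref{thm:main}). Solvability of the HJBI equations and invertibility of
$\Lambda_3$ are replaced by conditions that can be checked on the coefficients.
The rank conditions among them hold generically when $n\ge6p+2$. Neither weak
coupling nor heavy discounting is required.
\item We construct one stationary Gaussian policy that is $\varepsilon$-optimal
on the whole unbounded state space, while the follower responds exactly. No
strategy that uses the history, the noise or the follower's actions improves on
it by more than $\varepsilon$.
\item We show that $\varepsilon$ cannot be taken to be zero. Under our
assumptions, the optimality claim of \cite[Theorem 3]{HLXX} fails at every
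initial state. In any dimension, it fails for quadratic HJBI solutions as soon as
the follower's action enters the diffusion (Theorem~\ref{thm:fail}).
\end{itemize}

Several ideas are borrowed. Treating the follower's value as the leader's design
variable comes from principal-agent theory \cite{San08,HHHP24}. Prescribing the
gradient of a small function on most of a domain is the idea of Alberti's theorem
\cite{Alb91}. Our occupation estimates use oscillating test functions, as in
homogenization \cite{Eva89}, and commutators of vector fields, as in
\cite{Hor67}.

Section~\ref{sec:form} formulates the game. Section~\ref{sec:eq} states the
results. Section~\ref{sec:con} constructs the policies and proves the main
theorem. The supporting proofs are in the appendices.

\section*{Notations}
$\nabla U$ and $\nabla^2U$ are the gradient and Hessian in $x$. We write
$|v|_R^2=v^TRv$, and $\ue_k$ is the $k$th unit vector. $\cN(a,\Sigma)$ is a
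Gaussian density, and $\KL$ is relative entropy. ``Smooth'' means $C^\infty$ in
$x$, and ``periodic'' means of period one. The regime argument $i$ is omitted
when it is clear.

\section{Formulation and problem}\label{sec:form}
\subsection{The exploratory two-player game}
Let $\alpha$ be a Markov chain on $\cM=\{1,\dots,m\}$ with generator $(q_{ij})$.
In each regime we are given $A,C\in\R^{n\times n}$ and, for $k=1,2$, matrices
$B_k,D_k\in\R^{n\times p}$, weights $Q_k\ge0$ and $R_k>0$, and
$\theta_k\in(0,1)$. The discount rates $\rho_k$ and temperatures $\lambda_k$ are
positive constants. Put $B=[B_1,B_2]$ and $D=[D_1,D_2]$.

The leader and the follower use progressively measurable probability densities
$\bpi_s$ and $\bga_s$ on $\R^p$. Denote their means by $a,b$ and their
covariances by $\Sigma,S$. Set $\nu=(a,b)\in\R^{2p}$ and $\sigma=Cx+D\nu$. The
exploratory state of \cite{HLXX} has drift $Ax+B\nu$ and diffusion matrix
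\[
\Xi=\sigma\sigma^T+D_1\Sigma D_1^T+D_2SD_2^T .
\]
We realize it as
\begin{equation}\label{eq:state}
dX_s=(AX_s+B\nu_s)\,ds+\sigma_s\,dW^0_s+D_1\Sigma_s^{1/2}dW^1_s+D_2S_s^{1/2}dW^2_s,
\end{equation}
with coefficients evaluated at $\alpha_s$. The Brownian motions $W^0,W^1,W^2$
have dimensions $1,p,p$ and are independent of each other and of $\alpha$. The
generator is
\[
\cL U(x,i)=\nabla U\cdot(Ax+B\nu)+\tfrac12\tr(\Xi\nabla^2U)+\sum_jq_{ij}U(x,j).
\]
The running costs are
\begin{align*}
\ell_1&=x^TQ_1x+|a+\theta_1b|_{R_1}^2+\tr(R_1\Sigma)+\theta_1^2\tr(R_1S)
+\lambda_1\int\bpi\ln\bpi\,du,\\
\ell_2&=x^TQ_2x+|b+\theta_2a|_{R_2}^2+\tr(R_2S)+\theta_2^2\tr(R_2\Sigma)
+\lambda_2\int\bga\ln\bga\,dv.
\end{align*}
Both are bounded below, since Gaussians maximize entropy for a given covariance.
The Hamiltonians are $\cH_k[U](\bpi,\bga)=\ell_k+\cL U$.

A pair is \emph{$\rho$-admissible} from $(x,i)$ if \eqref{eq:state} has a
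solution with
\[
\E_{x,i}\int_0^\infty e^{-\rho s}\big(|X_s|^2+|\nu_s|^2+\tr\Sigma_s+\tr S_s\big)ds<\infty .
\]
This is our form of the integrability and transversality conditions in
\cite[Assumption 1]{HLXX}. We put
\[
J_k(x,i,\bpi,\bga)=\E_{x,i}\int_0^\infty e^{-\rho_ks}\ell_k\,ds
\]
for $\rho_k$-admissible pairs, and $J_k=+\infty$ otherwise.

\begin{definition}
A \emph{feedback policy} has the form $\bpi_s=\bpi(\cdot\mid X_s,\alpha_s)$. A
\emph{best response} to $\bpi$ is a policy $\bga$, not necessarily of feedback
form, that minimizes $J_2(x,i,\bpi,\cdot)$ with finite cost. The leader's value
is
\[
V_1(x,i)=\inf\{J_1(x,i,\bpi,\bga):\ \bpi\text{ is a feedback policy and }
\bga\text{ is a best response to }\bpi\}.
\]
\end{definition}

\begin{problem}\label{prob}
Determine $V_1$. Given $\varepsilon\ge0$, find a feedback policy $\bpi$ with best
response $\bga^*(\bpi)$ such that
\[
J_1(x,i,\bpi,\bga^*(\bpi))\le V_1(x,i)+\varepsilon
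\quad\text{for all }(x,i)\in\R^n\times\cM.
\]
\end{problem}

The case $\varepsilon=0$ is Problem 1 of \cite{HLXX}.

We will use the following identity. Let $U$ be smooth with at most quadratic
growth. If $\cH_k[U]-\rho_kU$ is bounded below along a $\rho_k$-admissible pair,
then
\begin{equation}\label{eq:ver}
J_k(x,i,\bpi,\bga)=U(x,i)+\E_{x,i}\int_0^\infty e^{-\rho_ks}\big(\cH_k[U]-\rho_kU\big)ds .
\end{equation}
To see this, apply It\^o's formula up to the minimum of $T$ and the exit time
from a ball. Admissibility gives $\E\sup_{s\le T}|X_s|^2<\infty$. We may
therefore let the radius tend to infinity, using dominated convergence in the
boundary term and monotone convergence in the integrals. Admissibility also gives
a sequence $T\to\infty$ along which the boundary term vanishes. No growth bound
on the derivatives of $U$ is needed.

\subsection{The team problem}
For gains $K(i)\in\R^{2p\times n}$, with upper block $K_1$ and lower block $K_2$,
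write $A_K=A+BK$ and $C_K=C+DK$. Call $K$ \emph{$\rho$-stabilizing} if every
solution of $dX=A_KX\,ds+C_KX\,dW^0$ with deterministic initial data satisfies
$\E\int_0^\infty e^{-\rho s}|X_s|^2ds<\infty$. In that case, for any $Q(i)\ge0$
the Lyapunov system
\begin{equation}\label{eq:lyap}
\rho Y=Q+A_K^TY+YA_K+C_K^TYC_K+\sum_jq_{ij}Y(j)
\end{equation}
has the solution $Y\ge0$ defined by
$x^TY(i)x=\E_{x,i}\int_0^\infty e^{-\rho s}X_s^TQX_s\,ds$.

\begin{assumption}\label{as:1}
A $\rho_1$-stabilizing gain exists, and in every regime $i$:
\begin{enumerate}
\item[(i)] $Q_1>0$;
\item[(ii)] $[D,CD,\dots,C^{n-1}D]$ has rank $n$;
\item[(iii)] the $n\times(6p+2)$ matrix
$\mathcal R_i(x)=[\,B,\ D,\ CD,\ Cx,\ (A-\tfrac12C^2)x\,]$ has rank $6p+2$ for at
least one $x$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:generic}
If $n\ge6p+2$, then (ii) and (iii) hold for all $(A,B,C,D)$ outside a proper
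algebraic subset. Indeed, they fail only where certain minors vanish, so one
example suffices. Let $C\ue_j=\ue_{j+2p}$, read as $0$ when $j+2p>n$. Take
$D=[\ue_1,\dots,\ue_{2p}]$, $B=[\ue_{4p+1},\dots,\ue_{6p}]$,
$A=\frac12C^2+\ue_{6p+2}\ue_{4p+1}^T$ and $x=\ue_{4p+1}$.
\end{remark}

Let $\bar R=[I,\theta_1I]^TR_1[I,\theta_1I]$. This weight is singular, so the
next statement needs a short argument, which is given in
Appendix~\ref{app:team}.

\begin{proposition}\label{prop:team}
Under Assumption~\ref{as:1} there are matrices $P(i)>0$ with
$\Lambda:=\bar R+D^TPD>0$ such that
\begin{equation}\label{eq:ric}
\rho_1P=Q_1+A^TP+PA+C^TPC+\sum_jq_{ij}P(j)-K^T\Lambda K,\qquad
K:=-\Lambda^{-1}(B^TP+D^TPC),
\end{equation}
and $K$ is $\rho_1$-stabilizing. Put
$\Sigma_0=\frac{\lambda_1}2(R_1+D_1^TPD_1)^{-1}$ and
\begin{equation}\label{eq:Vstar}
V^*(x,i)=x^TP(i)x+c(i),\qquad
\rho_1c(i)=\sum_jq_{ij}c(j)-\frac{\lambda_1}2\ln\det\big(2\pi\Sigma_0(i)\big).
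\end{equation}
Then every $\rho_1$-admissible pair satisfies
$J_1=V^*+\E_{x,i}\int_0^\infty e^{-\rho_1s}\mathcal E\,ds$, where
\begin{equation}\label{eq:excess}
\mathcal E=|\nu-Kx|_\Lambda^2+\lambda_1\KL\big(\bpi\,\|\,\cN(a,\Sigma_0)\big)
+\tr\big((\theta_1^2R_1+D_2^TPD_2)S\big).
\end{equation}
\end{proposition}

From now on, $K$ denotes the gain in \eqref{eq:ric}.

\begin{assumption}\label{as:2}
$K$ is also $\rho_2$-stabilizing. This is automatic if $\rho_1\le\rho_2$.
\end{assumption}

\section{Value and equilibrium policies for ERRL LQ-SDGs}\label{sec:eq}
We first show how the leader can impose a chosen value function on the follower
(Lemma~\ref{lem:resp}). We then solve Problem~\ref{prob}
(Theorem~\ref{thm:main}) and examine the HJBI pair in arbitrary dimension
(Theorem~\ref{thm:fail}).

\begin{lemma}\label{lem:resp}
Let $a(x,i)$ and $\phi(x,i)$ be smooth, with $\phi$ of at most quadratic growth,
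and let $\widehat\Sigma(i)>0$. Suppose that
\[
G:=2R_2+D_2^T\nabla^2\phi\,D_2>0,\qquad
\kappa:=\tr\big(\theta_2^2R_2+\tfrac12D_1^T\nabla^2\phi\,D_1\big)>0 .
\]
Define $\bga=\cN(b,S)$ and $\tau$ by
\begin{equation}\label{eq:resp}
\begin{gathered}
b=-G^{-1}\big[2\theta_2R_2a+B_2^T\nabla\phi+D_2^T\nabla^2\phi\,(Cx+D_1a)\big],
\qquad S=\lambda_2G^{-1},\\
\kappa\tau=\rho_2\phi-\cH_2[\phi]\big(\cN(a,\widehat\Sigma),\bga\big).
\end{gathered}
\end{equation}
Suppose that $\widehat\Sigma+\tau I>0$, and put
$\bpi=\cN(a,\widehat\Sigma+\tau I)$. If $(\bpi,\bga)$ is $\rho_2$-admissible,
then $\bga$ is the unique best response to $\bpi$, up to null sets, and
$J_2(x,i,\bpi,\bga)=\phi(x,i)$.
\end{lemma}

\begin{proof}
Adding $\tau I$ to the leader's covariance adds $\kappa\tau$ to $\cH_2[\phi]$.
Hence $\cH_2[\phi](\bpi,\bga)=\rho_2\phi$. For any density $\bga'$, the
Hamiltonian $\cH_2[\phi](\bpi,\bga')$ equals
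$\int(\frac12|v-b|_G^2+\lambda_2\ln\bga'(v))\bga'(v)\,dv$ plus terms that do not
involve $\bga'$. Therefore
\[
\cH_2[\phi](\bpi,\bga')-\rho_2\phi=\lambda_2\KL(\bga'\,\|\,\bga),
\]
and the claim follows from \eqref{eq:ver}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold.
\begin{enumerate}
\item $V_1(x,i)=V^*(x,i)=x^TP(i)x+c(i)$ for all $(x,i)$.
\item For every $\varepsilon>0$ there is a feedback policy
\[
\bpi_\varepsilon(\cdot\mid x,i)=\cN\big(a(x,i),\ \Sigma_0(i)+\tau(x,i)I\big),
\]
with $a,\tau$ smooth and $\sup|a-K_1x|\le\varepsilon$, that has a unique best
response $\bga_\varepsilon$. This response is a Gaussian feedback policy. The
pair is admissible at both rates $\rho_1,\rho_2$, and
\[
J_1(x,i,\bpi_\varepsilon,\bga_\varepsilon)\le V^*(x,i)+\varepsilon
\quad\text{for all }(x,i)\in\R^n\times\cM .
\]
\item Every pair of policies, of feedback form or not, satisfies
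$J_1(x,i,\bpi,\bga)>V^*(x,i)$.
\end{enumerate}
In particular, Problem~\ref{prob} is solvable if and only if $\varepsilon>0$.
\end{theorem}

The proof occupies Section~\ref{sec:con}.

\begin{remark}
The value does not depend on the follower's parameters $Q_2$, $R_2$, $\theta_2$,
$\lambda_2$. The policy $\bpi_\varepsilon$ is stationary and the bound is
uniform. So a leader who is allowed to make a new commitment at a later time
gains at most $\varepsilon$, wherever the state then is.
\end{remark}

\begin{remark}
Suppose that $\rho_1\le\rho_2$ and that (i) is weakened to $Q_1\ge0$. Then $V_1$
is the limit, as $t\downarrow0$, of the values \eqref{eq:Vstar} computed with
$Q_1+tI$. Indeed, best responses and admissibility do not depend on $Q_1$, and the
infimum over $t$ commutes with the infimum over pairs.
\end{remark}

By Theorem~\ref{thm:main}, at any given initial state the HJBI pair of
\cite{HLXX} is strictly beaten by $\bpi_\varepsilon$ for small $\varepsilon$. The
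next result uses neither of our assumptions.

\begin{theorem}\label{thm:fail}
Let $n,p,m$ be arbitrary, and suppose that $D_2(i)\ne0$ for some $i$. Let
$\phi_k=x^TP_k(i)x+c_k(i)$, $k=1,2$, solve the coupled HJBI equations of
\cite{HLXX}. Suppose that the associated Gaussian pair $(\bpi^*,\bga^*)$ is
admissible at both rates from every initial state. Then there are an initial
state $(x,j)$ and a smooth Gaussian feedback policy $\bpi$, with a unique best
response, such that
\[
J_1(x,j,\bpi,\bga^*(\bpi))<J_1(x,j,\bpi^*,\bga^*).
\]
\end{theorem}

See Appendix~\ref{app:fail} for the proof.

\begin{remark}
The hypotheses of Theorem~\ref{thm:fail} can be met. For quadratic functions the
HJBI equations reduce to $\rho_kP_k=F_k(P_1,P_2)$, together with linear equations
for $c_k$. The maps $F_k$ are smooth near $0$, because
$\Lambda_3=2(1-\theta_1\theta_2)^2R_1$ at $0$. For large $\rho_1,\rho_2$ the
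contraction principle gives a small solution, and its gain is stabilizing at both
rates.
\end{remark}

\section{Construction of the $\varepsilon$-equilibrium}\label{sec:con}
The idea is as follows. In a time $r^2$ the noise moves the state by about $r$
along $D$ and $Cx$, by about $r^2$ along $CD$, and by only about $r^3$ in suitable
curved coordinates transversal to these. Assumption~\ref{as:1}(iii) lets both
players steer those last coordinates. We add to the follower's value a ripple of
height and wavelength $r^3$ in them. The ripple changes the follower's marginal
incentive by order one, yet the generator of the desired dynamics hardly sees it.
Its slope is wrong on some layers, but there the follower's own deviation quickly
carries the state out. A second ripple increases the curvature that the follower
faces, and so reduces the follower's exploration.

\subsection{Auxiliary estimates}
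Put $\rho=\min(\rho_1,\rho_2)$. Let $\mathcal C(M_0)$ be the class of smooth
Gaussian feedback pairs with
\begin{equation}\label{eq:class}
|\nu|\le M_0(1+|x|),\qquad M_0^{-1}I\le\Sigma\le M_0(1+|x|^2)I,\qquad
M_0^{-1}I\le S\le M_0I .
\end{equation}
For such a pair the coefficients of \eqref{eq:state} are locally Lipschitz with
linear growth, so there is a unique global strong solution. For any initial
state, define
\[
\mu(\cdot)=\E\int_0^\infty e^{-\rho s}\mathbf 1_{\{(X_s,\alpha_s)\in\,\cdot\,\}}\,ds .
\]
This measure has mass $1/\rho$. For smooth, compactly supported $U$, It\^o's
formula gives $\int\cL U\,d\mu=\rho\int U\,d\mu-U(X_0,\alpha_0)$. Hence
\begin{equation}\label{eq:test}
\Big|\int\cL U\,d\mu\Big|\le2\sup|U| .
\end{equation}
All our occupation estimates come from \eqref{eq:test}, which is why they are
uniform in the initial state. The next three lemmas are proved in
Appendix~\ref{app:aux}.

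\begin{lemma}\label{lem:thin}
Fix $M_0$, a radius $l$ and a regime $i$. The following hold uniformly over
$\mathcal C(M_0)$ and over all initial states.
\begin{enumerate}
\item[(a)] If $F$ is a nonzero polynomial, then
$\mu(\{|x|\le l,\ |F(x)|\le t\}\times\{i\})\to0$ as $t\downarrow0$.
\item[(b)] If $D^Tv\ne0$, there is a constant $M$ such that, for
$0<\eta<1/8$ and $0<r<1$,
\[
\mu\big(\{|x|\le l,\ \operatorname{dist}(v\cdot x,r\mathbb Z)\le\eta r\}\times\{i\}\big)
\le M(\eta+r).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:prof}
(a) There are smooth periodic functions $h,\tilde h$ such that $h'\le1$
everywhere, and $\tilde h'=1$ wherever $h'\ne1$.

(b) For $N\ge1$ and $0<\eta<1$ there are smooth periodic functions $f,\tilde f$
and $w>0$ such that
\[
-\eta\le f''\le N+\eta,\qquad \Big|\frac{(wf')'}{w}\Big|\le\eta,\qquad
\frac{(w\tilde f')'}{w}\ge\mathbf 1_{\{f''\ne N\}}-\eta .
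\]
\end{lemma}

Now fix a regime $i$ and a compact set $\mathcal K$ on which $\mathcal R_i$ has
full column rank. For $z\in\mathcal K$ and $e\in\R^{2p}$, let
$\xi,\upsilon,y_1,\dots,y_p\in\R^n$ be the solutions of least norm of
\begin{gather}
B^T\xi=e,\quad [D,CD,Cz]^T\xi=0,\quad
\xi\cdot(A-\tfrac12C^2)z=-e\cdot Kz,\label{eq:xi}\\
D^T\upsilon=0,\quad \upsilon\cdot Cz=1,\notag\\
D_1^Ty_k=0,\quad D_2^Ty_k=\ue_k,\quad y_k\cdot C_Kz=0.\label{eq:y}
\end{gather}
These systems are solvable by the rank condition. Uniformly on $\mathcal K$, the
vectors $\upsilon,y_k$ are bounded and $|\xi|=O(|e|)$. For $y\in\R^n$ and
$0<r<1$ define
\begin{gather*}
H=-\upsilon\xi^TC-C^T\xi\upsilon^T+(\xi\cdot C^2z)\upsilon\upsilon^T,\qquad
\vartheta(x)=\xi\cdot(x-z)+\tfrac12(x-z)^TH(x-z),\\
\zeta[z,e,y](x)=r^{-3}\vartheta(x)+r^{-3/2}\,y\cdot x .
\end{gather*}

\begin{lemma}\label{lem:osc}
Let $\chi$ be smooth and supported in a cube of side $r$ containing $z$, with
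$|\nabla^j\chi|=O(r^{-j})$ for $j=0,1,2$. Let $F$ be a fixed smooth periodic
function, and let $|e|=O(r^{-1/4})$ and $|y|=O(1)$. Put $\zeta=\zeta[z,e,y]$. Let
$U=r^3\chi F(\zeta)$ in regime $i$, and $U=0$ in the other regimes. Then, in
regime $i$ and uniformly for $z\in\mathcal K$ and bounded $(\nu,\Sigma,S)$,
\begin{align}
B^T\nabla U&=\chi F'(\zeta)\,e+\err,\label{eq:o1}\\
D^T\nabla^2U\,v&=\chi F''(\zeta)\,(y\cdot v)\,D^Ty+\err
\quad\text{if $v=\sigma$ or $v$ is a column of $D$},\label{eq:o2}\\
\cL U&=\chi\big[F'(\zeta)\,e\cdot(\nu-Kx)+\tfrac12F''(\zeta)\,y^T\Xi y\big]+\err .
\label{eq:o3}
\end{align}
In the other regimes, $\cL U=O(r^3)$.
\end{lemma}

\subsection{Policy design}
Fix $N\ge1$ and the functions $h,\tilde h$. The policy is built in five steps.

\emph{Step 1 (Target pair):} By Assumption~\ref{as:2}, let $Y\ge0$ solve
\eqref{eq:lyap} with rate $\rho_2$ and
$Q=Q_2+(K_2+\theta_2K_1)^TR_2(K_2+\theta_2K_1)$. Set
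\[
G_0=2R_2+2D_2^TYD_2,\qquad S_0=\lambda_2(G_0+NI)^{-1}.
\]
The target pair is $(\cN(K_1x,\Sigma_0),\cN(K_2x,S_0))$. Since
$\rho_2I-(q_{ij})$ is invertible, there are constants $c_0(i)$ such that
$\phi_0=x^TYx+c_0$ satisfies $\cH_2[\phi_0]=\rho_2\phi_0$ at the target pair.
Expanding in the follower's mean and covariance gives, for all $v\in\R^p$ and
$S>0$,
\begin{equation}\label{eq:expand}
\cH_2[\phi_0]\big(\cN(K_1x,\Sigma_0),\cN(K_2x+v,S)\big)-\rho_2\phi_0
=-g\cdot v+\tfrac12|v|_{G_0}^2+\Phi(S)-\Phi(S_0),
\end{equation}
where
\[
g(x)=-2\big[R_2(K_2+\theta_2K_1)+B_2^TY+D_2^TYC_K\big]x,\qquad
\Phi(S)=\tfrac12\tr(G_0S)-\tfrac{\lambda_2}2\ln\det S .
\]

\emph{Step 2 (Cubes):} We treat each shell $\Omega_l=\{l-1\le|x|\le l\}$,
$l=1,2,\dots$, separately. Each shell has its own small parameters $t,\eta,r$,
chosen in this order. Take $f,\tilde f,w$ from Lemma~\ref{lem:prof}(b). For each
regime put
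\[
F_{l,i}(x)=\det\big(\mathcal R_i(x)^T\mathcal R_i(x)\big)\,
\big(|x|^2-(l-1)^2\big)\big(l^2-|x|^2\big),\qquad
\mathcal K_{l,i}=\{x\in\Omega_l:F_{l,i}(x)\ge t\}.
\]
The polynomial $F_{l,i}$ is nonzero by Assumption~\ref{as:1}(iii). The set
$\mathcal K_{l,i}$ is compact and lies in the interior of the shell, and
$\mathcal R_i$ has full column rank on it.

For each regime fix, once and for all, an orthonormal basis $v_1,\dots,v_n$ with
$D^Tv_j\ne0$ for all $j$. The hyperplanes $v_j\cdot x\in r\mathbb Z$ divide
$\R^n$ into cubes. Keep the closed cubes that meet $\mathcal K_{l,i}$. For small
$r$ they lie in the interior of the shell. In each kept cube, choose a point
$z\in\mathcal K_{l,i}$.

The \emph{core} of a cube consists of its points at distance at least $\eta r$
from its boundary. Choose smooth cutoffs $\chi,\tilde\chi$ with values in $[0,1]$
and compact support in the open cube, such that $\chi=1$ on the core and
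$\tilde\chi=1$ on the support of $\chi$. We obtain them by rescaling two functions
on the unit cube that depend only on $\eta$. Outside the kept cubes, set
$\chi=\tilde\chi=0$.

\emph{Step 3 (Follower's value):} On each kept cube let
\[
\zeta_0=\zeta\big[z,(0,g(z)),0\big],\qquad
\zeta_k=\zeta\big[z,(r^{-1/4}\ue_k,0),y_k\big]\quad(1\le k\le p).
\]
Define
\begin{equation}\label{eq:phi}
\phi=\phi_0+\psi,\qquad \psi=r^3\chi\Big[h(\zeta_0)+\sum_{k=1}^pf(\zeta_k)\Big].
\end{equation}

\emph{Step 4 (Leader's mean):} Take $\eta<1/8$ with $\eta I\le R_2$ in all
regimes. Put
\begin{gather*}
\Theta=\chi\operatorname{diag}\big(f''(\zeta_1),\dots,f''(\zeta_p)\big),\qquad
\bar G=G_0+\Theta\ge R_2,\qquad \bar S=\lambda_2\bar G^{-1},\\
\bar d=\big(1-\chi h'(\zeta_0)\big)\bar G^{-1}g(x),\qquad
\beta_k=\bar d_k^{\,2}+\bar S_{kk},
\end{gather*}
and define
\begin{equation}\label{eq:a}
a=K_1x+\frac{r^{1/4}}2\,\tilde\chi\sum_{k=1}^p\beta_k\frac{w'(\zeta_k)}{w(\zeta_k)}\,\ue_k .
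\end{equation}
Each shell contains finitely many kept cubes, so $\phi$ and $a$ are smooth on
$\R^n$.

\emph{Step 5 (Leader's covariance and follower's response):} Define $b,S,\tau$ by
\eqref{eq:resp} with $\widehat\Sigma=\Sigma_0$, and put $\Sigma=\Sigma_0+\tau I$.

\subsection{Analysis of the policy}
Below, $M$ denotes constants that depend only on the data and $N$. Constants
$M_l$ may also depend on $l$. Neither depends on $t,\eta,r$ or on the initial
state. The constants in $O(\cdot)$ may depend on the data and on $N,l,t,\eta$, but
not on $r$ or on the initial state.

\begin{lemma}\label{lem:point}
There is a constant $M_0$, depending only on the data and $N$, with the following
property. Given $l$ and $t$, let $\eta$ and then $r$ be small enough. Then on
$\Omega_l\times\cM$ we have $|\psi|\le1$, $G>0$, $\kappa>0$, the bounds
\eqref{eq:class}, and
\begin{gather}
a=K_1x+\err,\qquad b=K_2x+\bar d+\err,\qquad S=\bar S+\err,\label{eq:p1}\\
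|\tau|\le M_l\big(|\bar d|+|\Theta-NI|+\eta\big)+\err .\label{eq:p2}
\end{gather}
Moreover, for each fixed smooth periodic $F$, on every kept cube,
\begin{align}
\cL\big(r^3\chi F(\zeta_0)\big)&=\chi F'(\zeta_0)\,g\cdot\bar d+\err,\label{eq:p3}\\
\cL\big(r^3\chi F(\zeta_k)\big)&=\tfrac12\chi\beta_k\frac{(wF')'}{w}(\zeta_k)+\err
\qquad(1\le k\le p).\label{eq:p4}
\end{align}
The last two formulas hold with either $\Sigma_0$ or $\Sigma$ as the leader's
covariance.
\end{lemma}

\begin{proof}
The definitions give
\begin{equation}\label{eq:sizes}
M^{-1}I\le\bar S\le MI,\qquad |\bar d|\le M|x|,\qquad
M^{-1}\le\beta_k\le M(1+|x|^2).
\end{equation}
The estimate for $a$ follows from \eqref{eq:a}. By \eqref{eq:o2} and
\eqref{eq:y},
\[
G=\bar G+\err,\qquad \kappa=\tr(\theta_2^2R_2+D_1^TYD_1)+\err .
\]
So for small $r$ we have $G>0$, $M^{-1}\le\kappa\le M$ and $S=\bar S+\err$.

Let $\sigma_0=Cx+D_1a+D_2K_2x$. Formula \eqref{eq:resp} can be written as
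\[
-G(b-K_2x)=2R_2(K_2x+\theta_2a)+B_2^T\nabla\phi+D_2^T\nabla^2\phi\,\sigma_0 .
\]
With $\phi_0$ in place of $\phi$, the right side equals $-g(x)+\err$. By
\eqref{eq:o1}, $B_2^T\nabla\psi=\chi h'(\zeta_0)g(x)+\err$. By \eqref{eq:y},
$y_k\cdot\sigma_0=y_k\cdot C_K(x-z)=O(r)$, so \eqref{eq:o2} gives
$D_2^T\nabla^2\psi\,\sigma_0=\err$. This proves \eqref{eq:p1}.

For any covariance of the leader, \eqref{eq:y} now gives
\[
y_k^T\Xi y_k=\big(y_k\cdot C_Kx+(b-K_2x)_k\big)^2+S_{kk}=\beta_k+\err .
\]
Insert this, \eqref{eq:a} and \eqref{eq:p1} into \eqref{eq:o3}, and use
$\chi\tilde\chi=\chi$. We obtain \eqref{eq:p3} and \eqref{eq:p4} for any bounded
covariance of the leader.

It remains to estimate $\tau$. Write $\cH_2[\phi]=\cH_2[\phi_0]+\cL\psi$. Apply
\eqref{eq:expand} to the first term, and \eqref{eq:p3} and \eqref{eq:p4} to the
second. Since $(1-\chi h'(\zeta_0))g=(G_0+\Theta)\bar d$, the result is
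\begin{equation}\label{eq:tau}
\kappa\tau=\bar d^{\,T}\big(\tfrac12G_0+\Theta\big)\bar d+\big[\Phi(S_0)-\Phi(\bar S)\big]
-\frac\chi2\sum_{k=1}^p\beta_k\frac{(wf')'}{w}(\zeta_k)+\err .
\end{equation}
The map $\Theta\mapsto\Phi(\lambda_2(G_0+\Theta)^{-1})$ is $M$-Lipschitz on
$\{-R_2\le\Theta\le(N+1)I\}$. Hence \eqref{eq:tau} and \eqref{eq:sizes} give
\eqref{eq:p2}, and also $\tau\le M(1+|x|^2)+\err$.

For a lower bound, note that the first term of \eqref{eq:tau} is nonnegative,
since $\frac12G_0+\Theta\ge R_2-\eta I\ge0$. The third term is at least
$-M_l\eta$. For the second, suppose first that $0\le\Theta\le NI$. Then
$\bar S\ge S_0$, and $\bar S$ minimizes $S\mapsto\Phi(S)+\frac12\tr(\Theta S)$.
Therefore
\[
\Phi(S_0)-\Phi(\bar S)\ge\tfrac12\tr\big(\Theta(\bar S-S_0)\big)\ge0 .
\]
In general $\Theta$ is within $\eta$ of such a matrix, so the second term is at
least $-M\eta$. Thus $\tau\ge-M_l\eta-\err$.

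Choose $\eta$ and then $r$ so small that $\Sigma\ge\frac12\Sigma_0$,
$S\ge\frac12\bar S$, $|\psi|\le1$, and all the terms $\err$ above are at most one.
Then \eqref{eq:class} holds with a constant $M_0$ that does not depend on
$l,t,\eta,r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The covariance of a probability density is positive definite. Hence
$\mathcal E>0$ in \eqref{eq:excess}, and part 3 follows from
Proposition~\ref{prop:team}. Part 1 follows from parts 2 and 3. We prove part 2.

Since $S_0\le\lambda_2N^{-1}I$, we can fix $N$ so that
\begin{equation}\label{eq:N}
\tr\big((\theta_1^2R_1+D_2^TPD_2)S_0\big)\le\rho_1\varepsilon/2
\quad\text{in every regime}.
\end{equation}
Let the parameters of every shell be as in Lemma~\ref{lem:point}. Then the pair
belongs to $\mathcal C(M_0)$. Its distance from the target is measured by
\[
\delta(x,i)=|\nu-Kx|+|S-S_0|+|\tau| .
\]
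By \eqref{eq:p1} and \eqref{eq:p2}, on $\Omega_l\times\cM$,
\begin{equation}\label{eq:delta}
\delta\le M_l\big(|\bar d|+|\Theta-NI|+\eta\big)+\err .
\end{equation}
We show that $\int_{\Omega_l\times\cM}\delta\,d\mu$ can be made as small as we
wish. The bounds will depend neither on the initial state nor on the parameters
of the other shells.

\emph{Time outside the cores.} Let $\mathcal G\subset\Omega_l\times\cM$ be the
union of the cores, each taken with its regime. A point $(x,i)$ of
$\Omega_l\times\cM$ outside $\mathcal G$ either satisfies $0\le F_{l,i}(x)<t$ or
lies within $\eta r$ of a grid hyperplane. By Lemma~\ref{lem:thin},
\begin{equation}\label{eq:gap}
\mu\big((\Omega_l\times\cM)\setminus\mathcal G\big)\le\varpi:=o_l(t)+M_l(\eta+r),
\end{equation}
where $o_l(t)\to0$ as $t\downarrow0$, independently of $\eta$ and $r$.

\emph{Time with the wrong curvature.} Fix $k\ge1$. Apply \eqref{eq:test} to the
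sum of $r^3\chi\tilde f(\zeta_k)$ over all kept cubes of the shell, in all
regimes. Within one regime the supports are disjoint, so the error terms do not
accumulate. By \eqref{eq:p4} and Lemma~\ref{lem:prof}(b),
\[
\int_{\Omega_l\times\cM}\chi\beta_k\big(\mathbf 1_{\{f''(\zeta_k)\ne N\}}-\eta\big)d\mu\le\err .
\]
Use \eqref{eq:sizes}, and sum over $k$. Since $\chi=1$ on $\mathcal G$, we get
\begin{equation}\label{eq:curv}
\mu\big(\mathcal G\cap\{\Theta\ne NI\}\big)\le M_l\eta+\err .
\end{equation}

\emph{Time with the wrong slope.} Apply \eqref{eq:test} in the same way to the sum
of $r^3\chi\tilde h(\zeta_0)$. By \eqref{eq:p3},
\[
\int_{\Omega_l\times\cM}\chi\tilde h'(\zeta_0)\,g\cdot\bar d\,d\mu=\err .
\]
Consider a point of $\mathcal G$. If $h'(\zeta_0)=1$, then $\bar d=0$. Otherwise
$\tilde h'(\zeta_0)=1$, and
\[
g\cdot\bar d=\frac{\bar d^{\,T}\bar G\bar d}{1-h'(\zeta_0)}\ge\frac{|\bar d|^2}{M}.
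\]
So the integrand is at least $|\bar d|^2/M$ on $\mathcal G$. Off $\mathcal G$ its
absolute value is at most $M_l$. With \eqref{eq:gap} this gives
\begin{equation}\label{eq:slope}
\int_{\mathcal G}|\bar d|^2d\mu\le M_l\varpi+\err .
\end{equation}

Combining \eqref{eq:delta}--\eqref{eq:slope} with the Cauchy-Schwarz inequality,
we obtain
\begin{equation}\label{eq:small}
\int_{\Omega_l\times\cM}\delta\,d\mu\le M_l\big(\varpi+\varpi^{1/2}+\eta\big)+O(r^{1/8}).
\end{equation}
The right side becomes arbitrarily small when $t$, then $\eta$, then $r$ are taken
small.

\emph{Admissibility and cost.} The gain $K$ is $\rho$-stabilizing. Let $Z\ge0$
solve \eqref{eq:lyap} with rate $\rho$ and $Q=I$. At the target pair we have
$(\cL-\rho)(x^TZx)\le-|x|^2+M$, and $\mathcal E\le\rho_1\varepsilon/2$ by
\eqref{eq:N}. For $x\in\Omega_l$, both expressions are Lipschitz in
$(\nu,\Sigma,S)$ on compact sets of means and positive definite covariances. By
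\eqref{eq:class} there are therefore constants $L_l$, independent of $t,\eta,r$,
such that our pair satisfies
\begin{equation}\label{eq:final}
(\cL-\rho)(x^TZx)\le-|x|^2+M+L_l\delta,\qquad
\mathcal E\le\rho_1\varepsilon/2+L_l\delta\qquad\text{on }\Omega_l\times\cM .
\end{equation}
By \eqref{eq:small} and \eqref{eq:p1}, we can choose the parameters of shell $l$
so that $|a-K_1x|\le\varepsilon$ there, and
\[
L_l\int_{\Omega_l\times\cM}\delta\,d\mu\le2^{-l-1}\varepsilon
\quad\text{for every initial state}.
\]

Apply It\^o's formula to $e^{-\rho s}X_s^TZX_s\ge0$ up to a localizing sequence of
stopping times. The first inequality of \eqref{eq:final} gives
\[
\E_{x,i}\int_0^\infty e^{-\rho s}|X_s|^2ds\le x^TZ(i)x+M/\rho+\varepsilon/2 .
\]
By \eqref{eq:class} the pair is $\rho$-admissible, and hence admissible at both
rates. Since $|\psi|\le1$, the function $\phi$ has at most quadratic growth.
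Lemma~\ref{lem:resp} now shows that $\bga_\varepsilon=\cN(b,S)$ is the unique best
response to $\bpi_\varepsilon=\cN(a,\Sigma)$.

Finally, $e^{-\rho_1s}\le e^{-\rho s}$. Proposition~\ref{prop:team} and the second
inequality of \eqref{eq:final} give
\[
J_1(x,i,\bpi_\varepsilon,\bga_\varepsilon)-V^*(x,i)
\le\frac\varepsilon2+\sum_{l\ge1}2^{-l-1}\varepsilon=\varepsilon .\qedhere
\]
\end{proof}

\section{Conclusion}
Under rank conditions that are generic for $n\ge6p+2$, we have solved the global
Stackelberg problem posed in \cite{HLXX}. Its value comes from the single Riccati
system \eqref{eq:ric} and lies strictly below the cost of the HJBI pair. The value
is not attained, but one stationary Gaussian policy comes within $\varepsilon$ of
it from every initial state.

Two limitations remain. First, we do not determine the value when
Assumption~\ref{as:2} or the rank conditions fail. The low-dimensional numerical
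examples of \cite{HLXX} fall outside the rank conditions, and in such cases we
prove only Theorem~\ref{thm:fail}, which requires $D_2\ne0$. Second, our policies
oscillate on fine scales and use exact observation of the state. It would be
useful to know how much the leader loses under a Lipschitz bound on the policy.

\appendices
\section{Proof of Proposition~\ref{prop:team}}\label{app:team}
We use the following standard result \cite{LZA03,DMS13}. Consider the system
$dX=(AX+B\nu)ds+(CX+D\nu)dW^0$ with regime switching and discount rate $\rho_1$.
Suppose that a $\rho_1$-stabilizing gain exists, and that the running cost
$q(x,\nu,i)$ is a positive definite quadratic form in $(x,\nu)$ for each $i$. Then
there are matrices $\widetilde P(i)>0$ with
\begin{equation}\label{eq:std}
\rho_1x^T\widetilde Px=\min_\nu\Big\{q+2x^T\widetilde P(Ax+B\nu)
+|Cx+D\nu|_{\widetilde P}^2+\sum_jq_{ij}x^T\widetilde P(j)x\Big\},
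\end{equation}
and the minimizing gain is $\rho_1$-stabilizing. The discount is removed by
replacing $A$ with $A-\frac{\rho_1}2I$, and cross terms in $q$ are removed by a
linear feedback substitution.

Let $\Pi(i)$ be the orthogonal projection onto the orthogonal complement of the
range of $B(i)$. By Assumption~\ref{as:1}(iii), $\Pi D$ is injective. For $t>0$ put
\[
q=x^TQ_1x+|\nu|_{\bar R}^2+t\Big[2x^T\Pi Ax+|\Pi(Cx+D\nu)|^2-\rho_1|\Pi x|^2
+\sum_jq_{ij}|\Pi(j)x|^2\Big].
\]
We have $Q_1>0$ and $|\Pi(Cx+D\nu)|^2\ge\frac12|\Pi D\nu|^2-|\Pi Cx|^2$. So $q$ is
positive definite for small $t$. Take $\widetilde P$ from \eqref{eq:std}, and set
$P=\widetilde P+t\Pi>0$. Since $D$ is injective, $\Lambda>0$. Since $\Pi B=0$,
equation \eqref{eq:std} is the same as \eqref{eq:ric}, with the same minimizer
$\nu=Kx$.

Next,
\[
\lambda_1\KL\big(\bpi\,\|\,\cN(a,\Sigma_0)\big)=\lambda_1\int\bpi\ln\bpi\,du
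+\tr\big((R_1+D_1^TPD_1)\Sigma\big)+\frac{\lambda_1}2\ln\det(2\pi\Sigma_0).
\]
Completing the square in $\nu$ and using \eqref{eq:Vstar} gives
$\cH_1[V^*]-\rho_1V^*=\mathcal E\ge0$. Now apply \eqref{eq:ver}.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:thin}--\ref{lem:osc}}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\mu_*$ be the restriction of $\mu$ to $\{|x|\le l\}\times\{i\}$. Let
$\omega\ge0$ be smooth and compactly supported, equal to one on this set and zero
in the other regimes. Constants $M$ in this proof are uniform over
$\mathcal C(M_0)$ and over initial states. Since $\sigma-Cx=D\nu$, the bounds
\eqref{eq:class} give
\begin{equation}\label{eq:ell}
v^T\Xi v\ge M^{-1}\big(|v\cdot Cx|^2+|D^Tv|^2\big)\qquad(|x|\le l,\ v\in\R^n).
\end{equation}

(a) Let $\mathcal V$ consist of the operator $Cx\cdot\nabla$ and the derivatives
along the columns of $D$. For $0<t<1$ let $k_t(s)=t\sqrt{t^2+s^2}$. Then
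$|k_t'|\le t$ and $k_t''\ge0$, and $k_t''\ge2^{-3/2}$ on $[-t,t]$. For any
polynomial $F_1$, the function $U=\omega k_t(F_1)$ satisfies
\[
|U|\le Mt,\qquad
\big|\cL U-\tfrac12\omega k_t''(F_1)\nabla F_1^T\Xi\nabla F_1\big|\le Mt,
\]
where $M$ may depend on $F_1$. By \eqref{eq:test}, \eqref{eq:ell} and Chebyshev's
inequality,
\begin{equation}\label{eq:cheb}
\mu_*\big(|F_1|\le t,\ |VF_1|>t'\big)\le Mt/t'^2\qquad(V\in\mathcal V,\ t'>0).
\end{equation}

Let $\mathcal I$ be the set of polynomials $F_1$ such that, for every $t'>0$,
$\mu_*(|F|\le t,\ |F_1|>t')\to0$ uniformly as $t\downarrow0$. This is a vector
space, and it contains $F$. If $F_1\in\mathcal I$ and $V\in\mathcal V$, then
\eqref{eq:cheb} gives
\[
\mu_*\big(|F|\le t,\ |VF_1|>t'\big)\le\mu_*\big(|F|\le t,\ |F_1|>t''\big)+Mt''/t'^2 .
\]
Letting $t\downarrow0$ and then $t''\downarrow0$ shows that $VF_1\in\mathcal I$.

Thus $\mathcal I$ is invariant under $\mathcal V$, and hence under commutators of
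its elements. We have $[v\cdot\nabla,\ Cx\cdot\nabla]=Cv\cdot\nabla$. By
Assumption~\ref{as:1}(ii), $\mathcal I$ is therefore invariant under all partial
derivatives. Some derivative of $F$, possibly of order zero, is a nonzero
constant. So $1\in\mathcal I$. Taking $F_1=1$ and $t'=\frac12$ proves (a).

(b) Choose a smooth periodic $k_0$ with values in $[0,1]$, equal to one within
distance $\eta$ of $\mathbb Z$, and with mean $\bar k_0\le4\eta$. Let $k$ be the
periodic solution of $k''=k_0-\bar k_0$ with $k(0)=0$. Then $|k|,|k'|\le1$. For
$U=r^2\omega k(v\cdot x/r)$ we have
\[
|U|\le Mr^2,\qquad\big|\cL U-\tfrac12\omega k''(v\cdot x/r)\,v^T\Xi v\big|\le Mr .
\]
On the support of $\omega$ we have $v^T\Xi v\le M$. For $|x|\le l$,
\eqref{eq:ell} gives $v^T\Xi v\ge M^{-1}$. Hence \eqref{eq:test} yields
$\int k_0(v\cdot x/r)\,d\mu_*\le M(\eta+r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prof}]
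(a) Let $1-h'$ be a smooth nonnegative periodic function of mean one, supported in
$(0,\frac12)+\mathbb Z$. Put $\tilde h(s)=h(s+\frac12)$.

(b) For $L>0$, define $s_0$ by requiring the interval $(\ln s_0,\ln\frac14)$ to
have length $L+4N/\eta$. Choose a smooth function $\mathsf n:\R\to[0,N]$ supported
in this interval, with $|\mathsf n'|\le\eta$ and with $\mathsf n=N$ on a
subinterval of length $L$. Put $f'(s)=s\,\mathsf n(\ln|s|)$ for $|s|\le\frac12$.
This function is odd and vanishes near $0$ and near $\pm\frac12$. So it defines a
smooth periodic $f$, and $f''=\mathsf n+\mathsf n'\in[-\eta,N+\eta]$.

Choose a smooth positive periodic $w$ that equals $1/|s|$ for
$s_0\le|s|\le\frac14$, with $w\le2/s_0$ for $|s|\le s_0$ and $w\le4$ for
$\frac14\le|s|\le\frac12$. Then $wf'=\operatorname{sgn}(s)\,\mathsf n(\ln|s|)$.
Hence $(wf')'/w=\mathsf n'(\ln|s|)$, whose absolute value is at most $\eta$.

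In one period, $f''=N$ on two intervals of total $w$-mass $2L$. The rest of the
period has $w$-mass at most $8N/\eta+6$. So for large $L$ there is a smooth
periodic $k_0\ge\mathbf 1_{\{f''\ne N\}}$ whose $w$-weighted average $\bar k_0$ is at
most $\eta$. Solve $(w\tilde f')'=w(k_0-\bar k_0)$. The right side has mean zero, so
$w\tilde f'$ is periodic. Choose the constant of integration so that $\tilde f'$
has mean zero. Then $\tilde f$ is periodic and has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
The matrix $H$ is symmetric, with $HD=0$ and $HCz=-C^T\xi$. Also
$|\xi|+|H|=O(r^{-1/4})$. From $\nabla\vartheta=\xi+H(x-z)$ and \eqref{eq:xi}, on
the cube we get
\[
B^T\nabla\vartheta=e+O(r^{3/4}),\qquad D^T\nabla\vartheta=0,\qquad
Cx\cdot\nabla\vartheta=C(x-z)\cdot H(x-z)=O(r^{7/4}).
\]
Since $\nabla U=\chi F'(\zeta)\nabla\vartheta+O(r^{3/2})$, formula \eqref{eq:o1}
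follows.

Let $v,v'$ be linear combinations, with bounded coefficients, of $Cx$ and the
columns of $D$. Then $r^{3/2}v\cdot\nabla\zeta=y\cdot v+\err$, and likewise for
$v'$. In $v^T\nabla^2U\,v'$, the terms with one derivative on $\chi$ are
$O(r^3r^{-1}r^{-3/2})=O(r^{1/2})$. The term with two derivatives on $\chi$ is
$O(r)$. Therefore
\begin{equation}\label{eq:hess}
v^T\nabla^2U\,v'=\chi F''(\zeta)(y\cdot v)(y\cdot v')+\chi F'(\zeta)\,v^THv'+\err .
\end{equation}
As $HD=0$, this gives \eqref{eq:o2}.

The matrix $\Xi$ is the sum of $vv^T$ over $v=\sigma$ and the columns of
$D_1\Sigma^{1/2}$ and $D_2S^{1/2}$. The switching term of $\cL U$ is $O(r^3)$ in
every regime. So \eqref{eq:hess} gives, in regime $i$,
\[
\cL U=\chi F'(\zeta)\big[\nabla\vartheta\cdot(Ax+B\nu)+\tfrac12(Cx)^THCx\big]
+\tfrac12\chi F''(\zeta)\,y^T\Xi y+\err .
\]
The bracket equals $\xi\cdot(A-\frac12C^2)z+e\cdot\nu+O(r^{3/4})$. By
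\eqref{eq:xi}, this is $e\cdot(\nu-Kx)+O(r^{3/4})$, which proves \eqref{eq:o3}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}
We use only the following properties of the pair in \cite{HLXX}. Its means are
linear in $x$, and its covariances depend only on the regime. The follower's mean
and covariance are given by \eqref{eq:resp} with $\phi=\phi_2$. Finally,
$\cH_k[\phi_k](\bpi^*,\bga^*)=\rho_k\phi_k$ for $k=1,2$.

By \eqref{eq:ver}, $J_k=\phi_k$. As $J_k$ is bounded below, $P_k\ge0$. Subtracting
the solutions started at $x$ and at $0$ shows that the gain of the pair is
$\rho$-stabilizing, where $\rho=\min(\rho_1,\rho_2)$.

Fix $i$ with $D_2(i)\ne0$. Choose a smooth compactly supported $\psi$, the same in
all regimes, that equals $|x|^2+\rho_2^{-1}\tr\Xi(0,i)$ near the origin. Here $\Xi$
belongs to $(\bpi^*,\bga^*)$. For this pair,
\begin{equation}\label{eq:zero}
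(\rho_2\psi-\cL\psi)(0,i)=0 .
\end{equation}
Apply \eqref{eq:resp} with $\phi=\phi_2+t\psi$, taking $a$ and $\widehat\Sigma$ from
$\bpi^*$. For small $|t|$ this gives a Gaussian pair $(\bpi_t,\bga_t)$ that is
smooth in $(t,x)$. It equals $(\bpi^*,\bga^*)$ at $t=0$, and also outside the
support of $\psi$.

Let $Z$ solve \eqref{eq:lyap} for the gain of $(\bpi^*,\bga^*)$, with rate $\rho$
and $Q=I$. The perturbed pair satisfies $(\cL-\rho)(x^TZx)\le-|x|^2+M$ for some
constant $M$, so it is $\rho$-admissible. By Lemma~\ref{lem:resp}, $\bga_t$ is the
unique best response to $\bpi_t$.

Write $\cH_1[\phi_1](\bpi_t,\bga_t)-\rho_1\phi_1=t\Psi+O(t^2)$, uniformly in the
state, where $\Psi$ is smooth with compact support. As $t\to0$, the coefficients of
\eqref{eq:state} converge uniformly to the Lipschitz coefficients of the original
pair. By Gronwall's inequality the states converge in $L^2$ on bounded time
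intervals. Hence \eqref{eq:ver} gives
\begin{equation}\label{eq:der}
\frac{d}{dt}\Big|_{t=0}J_1(x,j,\bpi_t,\bga_t)
=\E_{x,j}\int_0^\infty e^{-\rho_1s}\Psi(X_s,\alpha_s)\,ds,
\end{equation}
where $X$ is the state under $(\bpi^*,\bga^*)$.

We compute $\Psi(0,i)$. At $(0,i)$ both means vanish for all $t$. Since $\bga^*$
minimizes $\cH_2[\phi_2](\bpi^*,\cdot)$, the derivative of $\kappa\tau$ at $t=0$ is
$\rho_2\psi-\cL\psi$. This is zero at $(0,i)$ by \eqref{eq:zero}, so
$\tau(0,i)=O(t^2)$. The follower's covariance there is
$\lambda_2(G+2tD_2^TD_2)^{-1}$, with $G=2R_2+2D_2^TP_2D_2$. Therefore
\[
\Psi(0,i)=-2\lambda_2\tr\big((\theta_1^2R_1+D_2^TP_1D_2)\,G^{-1}D_2^TD_2G^{-1}\big)<0 .
\]

Suppose that \eqref{eq:der} vanished for every $(x,j)$. The Markov property would
give $\E_{0,i}\int_0^Te^{-\rho_1s}\Psi(X_s,\alpha_s)\,ds=0$ for all $T>0$. Dividing
by $T$ and letting $T\downarrow0$ would give $\Psi(0,i)=0$, a contradiction. So the
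derivative is nonzero at some $(x,j)$, and a small $t$ of the appropriate sign
lowers $J_1$ there.\hfill$\square$

\end{document}
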